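# On the Number of Retrieval States of the Q-State Potts and Q-Ising Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable retrieval states belonging to one stored pattern are counted for the evolution equations of extremely diluted asymmetric networks with uniformly distributed patterns. The Potts network has at most one, for every $Q$, loading, and temperature. For the Q-Ising network with equidistant states, at zero loading and zero temperature, their number is determined up to $o(Q^2/\ln Q)$, uniformly in the gain parameter $b$. At $b=1/2$ it is asymptotic to $(\sqrt3/4)Q^2/\ln Q$, and this peak has a width of order $Q^{-2}\ln Q$ in $b$. Almost all states of the peak survive at loadings $\alpha\le Q^{-4-\delta}$ and temperatures $T\le Q^{-3-\delta}$, for any $\delta>0$. For $b=1/2$, $T=0$, and any fixed $0<\alpha<1$, the number of retrieval states is at least of order $\sqrt Q$.

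## 1. INTRODUCTION

Multistate networks store patterns with more than two values per site. Potts neurons$^{(1)}$ treat all $Q$ values alike, whereas Q-Ising neurons$^{(2)}$ order them as gray levels. Extending the solution of the extremely diluted asymmetric Hopfield model,$^{(3)}$ Bollé, Vinck, and Zagrebnov$^{(4)}$ obtained evolution equations for both types and compared them for $Q=3$. Later Q-Ising phase diagrams mostly concern $Q=3$, $Q=4$, and $Q=\infty$ (see ref. 5 and the review in ref. 6). They show whether a pattern can be retrieved.

Here we ask in how many ways it can be retrieved. By a *retrieval state* we mean an asymptotically stable fixed point of the single-pattern evolution equations with overlap $m>0$. We know of no earlier count for general $Q$. The two models turn out to be very different. A Potts pattern has at most one retrieval state. A gray-toned pattern, at $b=1/2$ and zero loading and temperature, has about $(\sqrt3/4)Q^2/\ln Q$ of them, almost all of which are faded copies of the pattern.

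The count is arithmetic. For $Q=2n+1$ it says that $\sum_{k=1}^n\|kx\|^2$, where $\|\cdot\|$ is the distance to the nearest integer, has $(\sqrt3+o(1))n^2/\ln n$ local minima in $[0,1]$. The closest earlier results concern sawtooth sums along a random rotation. Kesten$^{(7)}$ proved a Cauchy law when the starting point is also random. Dolgopyat and Sarig$^{(8)}$ proved one when the length is random, and their constant $1/(3\sqrt3\pi)$ reappears below. Fixed starting points and local limit laws are raised as open problems in refs. 9 and 10. Our sum has a fixed starting point and a fixed length, and a limit law does not suffice: the number of states is proportional to the density of the sum at a single point.

Section 2 settles the Potts model. Section 3 states the Q-Ising results and finds the distribution of the one-step change of the overlap. Section 4 carries out the count, Section 5 treats nonzero loading, and Section 6 compares the models.

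## 2. RETRIEVAL STATES OF THE Q-STATE POTTS NETWORK

### 2.1. The Model

At loading $\alpha$ and temperature $T$, Eqs. (29)–(30) of ref. 4 read $m'=QP(m)-1$. Here the prime denotes the next time step, and

$$P(m)=\mathbf E\Big[1+\sum_{l=1}^{Q-1}e^{-\{Qm+s(z_0-z_l)\}/T}\Big]^{-1},\qquad s^2=\alpha Q(Q-1). \tag{1}$$

The $z_l$ are independent standard Gaussian variables, and $T=0$ is understood as a limit.

### 2.2. Fixed Points at Arbitrary Temperature

**Proposition.** For all $Q\ge2$ and $\alpha,T\ge0$, the Potts network has at most one retrieval state.

*Proof.* For $\alpha=T=0$ the only positive fixed point is $Q-1$. Otherwise put $\eta_l=sz_l+TG_l$, with independent standard Gumbel variables $G_l$. This familiar representation of the thermal noise gives

$$P(m)=\Pr\{\max_{l\ge1}\eta_l-\eta_0\le Qm\}.\tag{2}$$

Log-concavity is preserved by products, convolutions, and passage from a density to its distribution function.$^{(11)}$ Hence the variable in (2) has a log-concave density.

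Thus $dP/dm$ is unimodal. It is also analytic and nonconstant, so it takes each value at most twice. The map therefore has at most three fixed points, one of which is $0$. Since the map is increasing, two stable positive fixed points would have another fixed point between them, giving four. ∎

## 3. RETRIEVAL STATES OF THE Q-ISING NETWORK

### 3.1. The Model

The neuron states $\sigma$ are $Q$ equidistant points from $-1$ to $1$. The pattern variable $\xi$ is uniform on these points and has variance $A$. The overlap $m$ and the activity $a$ evolve by$^{(4,5)}$

$$m'=A^{-1}\mathbf E[\xi\langle\sigma\rangle_h],\qquad a'=\mathbf E\langle\sigma^2\rangle_h,\qquad h=\xi m+\sqrt{\alpha a}\,z. \tag{3}$$

Here $z$ is standard Gaussian, and $\langle\cdot\rangle_h$ is the average with weights $\exp[(h\sigma-b\sigma^2)/2T]$, where $b>0$. At $T=0$ it selects the state nearest to $h/2b$. Put

$$u=\frac{\sqrt3\,\pi}{2}\Big(b-\frac12\Big)\frac{Q^2-1}{\ln Q}.$$

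**Theorem 1.** Let $\alpha=T=0$. As $Q\to\infty$, uniformly in $b>0$, the number of retrieval states is

$$\frac{\sqrt3}{4}\,\frac{Q^2}{\ln Q}\Big(\frac{\arctan u}{u}+o(1)\Big), \tag{4}$$

where the quotient equals $1$ at $u=0$. If $u$ stays bounded, the number with overlap in a fixed interval $I\subset[0,1]$ is given by (4) with the quotient replaced by $\int_I(1+u^2m^2)^{-1}dm$.

**Theorem 2.** Fix $\delta>0$ and let $u$ stay bounded. For $0\le\alpha\le Q^{-4-\delta}$ and $0\le T\le Q^{-3-\delta}$, the number of retrieval states is at least (4).

**Theorem 3.** Let $b=1/2$ and $T=0$, and fix $0<\alpha<1$. There are at least

$$(1-o(1))\sqrt{\frac{3(1-\alpha)Q}{4\pi\alpha}} \tag{5}$$

retrieval states with overlap $O(Q^{-1/2})$ and correlation coefficient $m\sqrt{A/a}=\sqrt{1-\alpha}+o(1)$.

### 3.2. One-Step Dynamics at Zero Loading and Temperature

From now on

$$n=\frac Q2,\quad L=\ln Q,\quad V=\frac{Q^2-1}{12},\quad \gamma=\frac1{3\sqrt3\,\pi},\quad \lambda=(2b-1)V=\gamma uL.$$

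The letters $C,c$ denote positive constants that may change from line to line. We use the periodic Bernoulli functions $B_1(y)=\{y\}-\frac12$ and $B_2=B_1^2-\frac1{12}$.

Multiplying the states by $k_*=(Q-1)/2$ gives *levels* $k$ with unit spacing and variance $V$. Let $[y]$ be the level nearest to $y$. For $|y|<n$ we have $[y]=y-B_1(y+n)$.

With $x=m/2b$ and $\alpha=T=0$, Eq. (3) becomes

$$m'=F(x)=\frac1{nV}\sum_{k>0}k\,[kx]. \tag{6}$$

This is a nondecreasing step function. A fixed point is therefore stable exactly when it does not lie on a jump.

For $0<x<1$ we have $F(x)=x-Z(x)/V$, where

$$Z(x)=\frac1n\sum_{k>0}kB_1(kx+n). \tag{7}$$

The fixed-point equation is then $W(x)=0$, with $W(x)=Z(x)+\lambda x$.

The function $Z$ has slope $V$. It drops by $K/Q$ at $x=P/K$ for every integer pair satisfying

$$0<K<Q,\qquad (K,P)\equiv(Q-1,Q)\pmod 2. \tag{8}$$

Distinct jump points are more than $Q^{-2}$ apart. We call the intervals between them *pieces*. Each piece holds at most one retrieval state.

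The range $x\ge1$ is negligible. Since $|[y]-\min(y,k_*)|\le\frac12$ for $y\ge0$, a fixed point in that range satisfies

$$2b=\Gamma(k_*/x)+O(1/Q),\qquad \Gamma(v)=\frac1{nV}\sum_{k>0}k\min(k,v).$$

For $0\le v_1<v_2\le k_*$, the levels $k\ge k_*-(v_2-v_1)/2$ alone give $\Gamma(v_2)-\Gamma(v_1)\ge c(v_2-v_1)^2/Q^2$. Hence all these fixed points have $1/x$ in one interval of length $O(Q^{-1/2})$. In the variable $1/x$, the jumps of $F$ are fractions with denominator below $Q$. So there are $O(Q^{3/2})$ retrieval states with $x\ge1$, uniformly in $b$.

### 3.3. Distribution of the One-Step Change

In this subsection $\Pr$ is Lebesgue measure on $[0,1]$. Let $x=[0;a_1,a_2,\ldots]$ have convergents $p_j/q_j$, and put $\delta_j=q_jx-p_j$. Let $\mathcal G_j$ be the partition into cylinders of rank $j$, on which $a_1,\ldots,a_j$ are fixed. We use four classical facts.$^{(12,13)}$

**(F1)** One has $q_{j+2}\ge2q_j$, $\frac12<q_{j+1}|\delta_j|<1$, and $|\delta_{j-1}|\ge a_{j+1}|\delta_j|$. A cylinder of rank $j$ is an interval of length between $\frac12q_j^{-2}$ and $q_j^{-2}$.

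**(F2)** For integers $N\ge1$, $\;1/N\le\Pr\{a_{j+1}\ge N\mid\mathcal G_j\}\le2/N$.

**(F3)** (Kuzmin, Lévy.) An event determined by the $a_i$ with $i>j+d$ has, given $\mathcal G_j$, probability $1+O(e^{-cd})$ times its measure under $dx/((1+x)\ln2)$. Also $j/\ln q_j\to\kappa=12\ln2/\pi^2$ almost surely.

**(F4)** (Denjoy–Koksma.) If $f$ has period $1$, mean zero, and total variation $v$, then $|\sum_{i<q_j}f(y+ix)|\le v$. Consequently $|\sum_{i<r}f(y+ix)|\le v\sum_{q_j\le r}a_{j+1}$. This also holds for rational $x$ when $r$ is below the denominator.

**Lemma 1.** The pair $(x,Z(x)/L)$ converges in distribution to $(x,\gamma\mathcal C)$, where $\mathcal C$ is standard Cauchy and independent of $x$. Moreover $\Pr\{|Z|>L^4\}=O(L^{-2})$.

The strategy of extracting a Poisson process of large terms is that of refs. 8 and 9.

*Proof.* Put $y=nx+n$ and $f_i=B_1(y-(i+\frac12)x)$. Let $w_i=(1-(i+\frac12)/n)_+$ for $i\ge0$ and $w_i=0$ for $i<0$. Then $Z=\sum_iw_if_i$.

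Partial summation and (F4) give $|Z|\le2\Sigma$, where $\Sigma=\sum_{q_j\le Q}a_{j+1}$ has $O(L)$ terms. The tail bound follows from (F2).

*Step 1: reduction to a convergent.* By (F2), with probability $1-o(1)$ we have $\Sigma\le L^{5/4}$ (truncate the $a_j$ at $L^2$ and take expectations). With probability $1-o(1)$ we also have $a_{j+1}\le L^{1/8}$ for the $O(\ln L)$ indices with $QL^{-10}<q_j\le Q$. Assume both.

Let $q=q_J$ be the first denominator exceeding $QL^{-1/2}$. Then $q\le2QL^{-3/8}$. Put $\bar w_i=q^{-1}\sum_{0\le r<q}w_{i-r}$. By (F4), $\sum_i\bar w_if_i=O(Q/q)$.

For $i\ge0$ we have $w_i-\bar w_i=(1-(i+1)/q)_++e_i$, where $e_i$ vanishes for $i\ge Q$ and has total variation $O(q/Q)$. Hence $\sum_ie_if_i=O(q\Sigma/Q)=O(L^{7/8})$.

In the remaining sum over $i<q$, replace $x$ by $p_J/q$ while keeping $y$ fixed. Each argument moves by less than $1/q$, and the new arguments are $1/q$-spaced modulo $1$, so this costs $O(1)$. Subtracting a constant at most $1$ from the weights also costs $O(1)$. Thus $Z=R_J+o(L)$, where

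$$R_j(y)=-\sum_{i=0}^{q_j-1}B_1\Big(\frac{i+1/2}{q_j}\Big)B_1\Big(y-\frac{(i+1/2)p_j}{q_j}\Big).$$

*Step 2: reciprocity.* Put $\theta_j=q_jy-p_j/2$ and $\epsilon=(-1)^j=p_{j+1}q_j-p_jq_{j+1}$. We need the following form of Rademacher's reciprocity law:$^{(14)}$

$$\epsilon(R_{j+1}-R_j)=\frac{q_{j+1}}{2q_j}B_2(\theta_j)+\frac{q_j}{2q_{j+1}}B_2(\theta_{j+1})-B_1(\theta_j)B_1(\theta_{j+1})+O\Big(\frac1{q_jq_{j+1}}\Big). \tag{9}$$

To verify it, regard $y$ as a free variable. The function $R_j$ is a step function of mean zero. It jumps by $B_1((i+\frac12)/q_j)$ at $y\equiv(i+\frac12)p_j/q_j$. These are the points where $\theta_j\in\mathbb Z$, and there $\theta_{j+1}\equiv-\epsilon(i+\frac12)/q_j$. So the jump equals $-\epsilon B_1(\theta_{j+1})$. Likewise, $R_{j+1}$ jumps by $\epsilon B_1(\theta_j)$ where $\theta_{j+1}\in\mathbb Z$.

Both sides of (9), without the error term, thus have the same jumps and zero derivative. Their constant difference is the mean of $B_1(\theta_j)B_1(\theta_{j+1})$, which is $O(1/q_jq_{j+1})$ by Parseval's identity.

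Sum (9), using $R_0=0$, and drop the last $O(\ln L)$ terms. With probability $1-o(1)$,

$$Z=\sum_{q_j\le QL^{-10}}X_j+o(L),\qquad X_j=(-1)^j\Big[\frac{a_{j+1}}2B_2(\theta_j)-B_1(\theta_j)B_1(\theta_{j+1})\Big]. \tag{10}$$

*Step 3: small terms.* Fix $0<\eta<1$. Let $\tilde X_j=X_j$ if $q_j\le QL^{-10}$, $a_1,\ldots,a_j\le L^2$, and $a_{j+1}\le\eta L$. Otherwise let $\tilde X_j=0$. By (F2), $\mathbf E\tilde X_j^2\le C\eta L$, and $\mathbf E|\tilde X_i\tilde X_j|\le C\ln^2L$ for $i\ne j$.

Let $j-i\ge40\ln L$, and fix a cylinder of rank $j+1$ satisfying the conditions defining $\tilde X_j$. On it, $y$ is uniform on an interval of length at least $n/2q_{j+1}^2\ge L^8/16q_j$.

We claim that the integral of $X_j$ over a $y$-interval of length at most $1$ is $O(L^3/q_j)$. This is clear for the $B_2$ term. For the product, a full period of $\theta_j$ contributes $G(\phi)/q_j$, where $\phi$ is the value of $\theta_{j+1}$ at the start of the period and

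$$G(\phi)=\int_0^1B_1(v)B_1(\phi+vq_{j+1}/q_j)\,dv.$$

This function has mean zero and variation at most $1$. Successive values of $\phi$ differ by $[0;a_j,\ldots,a_1]$ modulo $1$, so (F4) proves the claim.

On a $y$-interval $I'$, the supremum and the variation of $\tilde X_i$ are $O(L(1+q_{i+1}|I'|))$. Integration by parts bounds the conditional mean of $\tilde X_i\tilde X_j$ by $CL^4(L^{-8}+q_{i+1}/q_j)=O(L^{-4})$. Therefore

$$\mathbf E\Big(\sum_j\tilde X_j\Big)^2\le C\eta L^2+o(L^2). \tag{11}$$

*Step 4: large terms.* By (F2) and (F3), for the terms with $a_{j+1}>\eta L$ we may replace the range in (10) by $j<\kappa L$. Condition on any fixed cylinder. We claim that the points $((-1)^j,a_{j+1}/L,\theta_j\bmod1)$ of these terms converge to a Poisson process with intensity $6\pi^{-2}v^{-2}dv\,d\theta$ on $v>\eta$, for each sign.

We test the factorial moment measures. This means summing

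$$\mathbf E\prod_{\nu=1}^r\mathbf 1\{a_{j_\nu+1}>v_\nu L\}\,e^{2\pi\mathrm i\,l_\nu\theta_{j_\nu}},\qquad v_\nu\ge\eta,\quad l_\nu\in\mathbb Z, \tag{12}$$

over distinct indices of prescribed parities. By (F2), each term is at most $(C/\eta L)^r$. If all $l_\nu$ vanish, (F3) gives the limit $\prod_\nu6/(\pi^2v_\nu)$. Otherwise we must show that the sum tends to zero.

Let $j^*$ be the largest index with $l_\nu\ne0$, and put $j^\dagger=(\kappa L+j^*)/2$. At a cost $O(\varepsilon)$, assume that $0$, $j^\dagger$, and the $j_\nu$ are mutually at least $3\varepsilon L$ apart. On each cylinder of rank $j^*$, the phase $\sum l_\nu\theta_{j_\nu}$ is affine in $x$, with slope $\Omega$ satisfying $|\Omega|\asymp Qq_{j^*}$.

Put $j^\pm=\lfloor j^\dagger\pm\varepsilon L\rfloor$. By (F3), outside one event of probability $o(1)$, all these tuples satisfy

$$Lq_{j^-}^2\le|\Omega|\le q_{j^+}^2/L. \tag{13}$$

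The number of large terms has bounded moments. By the Cauchy–Schwarz inequality, the failure of either inequality therefore contributes $o(1)$ to each of the sums that follow.

The upper bound in (13) lets us replace the exponential by its value at the midpoint of the cylinder of rank $j^+$. Then (F3) replaces the indicators with $j_\nu>j^+$ by constants of order $1/L$. Now restore the exponential and condition on $\mathcal G_{j^-}$. All remaining indicators are fixed, and the lower bound in (13) makes the mean of the exponential $O(1/L)$. The sum is thus $O(\varepsilon)+o(1)$, which proves the claim.

The characteristic function of the sum of the large terms, divided by $L$, therefore tends to

$$\exp\Big\{-\frac{12}{\pi^2}\int_\eta^\infty\!\!\int_0^1\Big(1-\cos\frac{\tau vB_2(\theta)}2\Big)d\theta\,\frac{dv}{v^2}\Big\}.$$

Since $\int_0^1|B_2|=1/(9\sqrt3)$, this tends to $e^{-\gamma|\tau|}$ as $\eta\to0$. Together with (10) and (11), this gives the Cauchy law on every fixed cylinder, and hence the joint law. ∎

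## 4. COUNTING THE STATES AT ZERO LOADING

Lemma 1 describes $Z$ on the scale $L$. To reach a single value we need a Fourier bound at frequencies of order one. We obtain it by reduction to sums along a fixed rotation.

### 4.1. Cancellation along a Rotation

In this subsection $a_j,q_j,\delta_j$ refer to an irrational $\omega\in(0,1)$. Put $S_\ell(y)=\sum_{0\le k<\ell}B_1(y+k\omega)$ and

$$\Lambda_\ell(M)=M\sup_{|I'|\le1/M}\Big|\int_{I'}e^{\mathrm itS_\ell(y)}dy\Big|,$$

the supremum being over intervals. Then $\Lambda_\ell\le1$, and subdivision gives $\Lambda_\ell(M)\le2\Lambda_\ell(M')$ for $M\le M'$.

**Lemma 2.** For each $t_0$ there are $C_0\ge t_0$ and $c>0$ with the following property. Let $0<|t|\le t_0$, $M\ge2$, and let $\ell_*$ be a positive integer. If $g$ indices satisfy $q_j\ge M$, $6q_{j+1}\le\ell_*$, and $a_{j+1}\ge C_0/|t|$, then

$$\frac1{\ell_*}\sum_{0\le\ell<\ell_*}\Lambda_\ell(M)\le2e^{-cg}.$$

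*Proof.* At most $9(1+t_0)$ points $v\in[0,1]$ satisfy $t(v+i)\in2\pi\mathbb Z$ for some integer $|i|\le4$. Keeping away from these and from $0$ and $1$, we find an interval $G\subset[0,1]$ of length $c_1=c_1(t_0)$ on which $|1-e^{\mathrm it(v+i)}|\ge c_1|t|$ for all such $i$. Take $C_0=40(1+t_0)/c_1$.

For one of the $g$ indices, consider

$$\Delta(y)=S_\ell(y+\delta_j)-S_\ell(y)=S_{q_j}(y+\ell\omega)-S_{q_j}(y).$$

This is a step function. It is congruent to $\ell\delta_j$ modulo $1$, and $|\Delta|\le4$ by (F4). Its jumps lie in two sets, each with spacings at least $|\delta_{j-1}|>1/2q_j$. An interval of length at most $1/q_j$ therefore splits into at most five intervals $I'$ on which $\Delta$ is constant. On each,

$$|1-e^{\mathrm it\Delta}|\,\Big|\int_{I'}e^{\mathrm itS_\ell}\Big|=\Big|\int_{I'}e^{\mathrm itS_\ell}-\int_{I'+\delta_j}e^{\mathrm itS_\ell}\Big|\le\frac{2\Lambda_\ell(q_{j+1})}{q_{j+1}}.$$

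If $\{\ell\delta_j\}\in G$, it follows that $\Lambda_\ell(q_j)\le\frac14\Lambda_\ell(q_{j+1})$. Writing the indices as $j_1<\cdots<j_g$, we obtain

$$\Lambda_\ell(M)\le\prod_{\nu=1}^g\Big(1-\tfrac12\mathbf 1\big\{\{\ell\delta_{j_\nu}\}\in G\big\}\Big). \tag{14}$$

Let $\ell_0=1$, and let $\ell_\nu$ be the least multiple of $\ell_{\nu-1}$ with $\ell_\nu|\delta_{j_\nu}|\ge2$. By (F1) and induction, $\ell_{\nu-1}|\delta_{j_\nu}|\le c_1/4$ and $\ell_\nu|\delta_{j_\nu}|\le3$.

Split any run of $\ell_\nu$ consecutive integers into runs of length $\ell_{\nu-1}$. The phase $\ell\delta_{j_\nu}$ crosses a full copy of $G$ during the long run. It therefore stays in $G$ throughout a fraction at least $c_1/6$ of the short runs. By induction, the product of the first $\nu$ factors in (14) has average at most $(1-c_1/12)^\nu$ on every run of length $\ell_\nu$. Finally, $\ell_g\le6q_{j_g+1}\le\ell_*$. ∎

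### 4.2. The Fourier Bound

**Lemma 3.** Let $|\lambda|\le L^7$ and $|t|\le t_0$. For every interval $I\subset[0,1]$ and either one-sided limit,

$$\Big|\int_Ie^{\mathrm itW(x)}dx\Big|+\frac1{Q^2}\Big|\sum_{r\in I}e^{\mathrm itW(r\pm)}\Big|\le C\big(e^{-c|t|L}+L^{-2}\big). \tag{15}$$

Here $r$ runs over the jump points, and $C,c$ depend only on $t_0$.

*Proof.* Assume $t\ne0$. Put $R=Q^{3/4}$, $H_*=Q^{1/4}$, and $\rho=L^{-2}$.

*Step 1: Farey dissection.* Cut $[0,1]$ at the fractions with denominator at most $R$. Label the ends of a resulting interval $p/q$ and $p'/q'$, with $q'\le q\le R<q+q'$. Its length is $1/qq'$.

Discard the cutting points, the intervals containing the ends of $I$, and the intervals with $q'<\rho R$. The discarded length is $O(\rho)$, and it contains $O(\rho Q^2)$ jump points.

On a remaining interval write $x=p/q\pm\tau/qq'$, with $0<\tau<1$. The pairs (8) belonging to this interval are $(K,P)=i(q,p)+j(q',p')$, where $i,j\ge1$ and $(i,j)$ lies in one class $(e_1,e_2)$ modulo $2$. Put

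$$\omega=q'/q,\qquad H=Q/q,\qquad h_{ij}=i+\omega j.$$

The condition $K<Q$ becomes $h_{ij}<H$. The jump has size $h_{ij}/H$ and position $\tau=\omega j/h_{ij}$. Up to a sign, an additive constant, and an error $O(L^7/\rho R^2)$, the function $W$ thus equals

$$Y_H(\tau)=\frac{H^2\tau}{12\omega}-\sum_{h_{ij}<H,\ \omega j/h_{ij}<\tau}\frac{h_{ij}}H. \tag{16}$$

Each term on the left of (15) is consequently at most

$$\sum\frac{\Phi(\omega,H)}{qq'}+O(L^{-2}),\qquad \Phi=\Big|\int e^{\mathrm itY_H}d\nu_H\Big|. \tag{17}$$

For the first term, $\nu_H$ is Lebesgue measure on $(0,1)$. For the second, it gives mass $\omega/H^2$ to each jump point of $Y_H$, and the appropriate one-sided limit is used. These points are at least $\omega/H^2$ apart. So in both cases $\nu_H(I')\le|I'|+\omega/H^2$ for all intervals $I'$.

*Step 2: passage to an integral.* Each pair $(q,q')$ occurs at most twice in (17). Since $\Phi\ge0$, we may sum over all four parity classes and all integer points of the domain $\rho R\le q'\le q\le R<q+q'$.

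Formula (16) makes sense for real $q,q'$. There are $O(H_*^2/\rho)$ relevant lines $iq+jq'=Q$. The unit squares meeting these lines or the boundary have total weight $O(H_*^2/\rho^2R)$.

On any other unit square, the set of pairs $(i,j)$ and the order of their jumps are constant. The quantities $\omega,H,h_{ij}$ vary by factors $1+O(1/\rho R)$. Hence $\Phi$ varies by $O(H_*^2/\rho^2R)$.

We may therefore replace the sum by an integral. Now $dq\,dq'/qq'=d\omega\,dH/\omega H$, and $H_*\le H\le(1+\omega)H_*$. This range is covered by at most $\omega H_*$ blocks of length $2$. It suffices to bound

$$\int_\rho^1d\omega\ \sup_{H_*\le H_0\le2H_*}\int_{H_0}^{H_0+2}\Phi(\omega,H)\,dH. \tag{18}$$

Thus, although $Q$ is fixed, we have gained an average over the cutoff $H$.

*Step 3: reduction to a rotation.* Fix an irrational $\omega$ and a block. Replacing $\nu_H$ by $\nu=\nu_{H_0}$ costs $O(1/H_*)$. By the Cauchy–Schwarz inequality, the square of the resulting block integral is at most

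$$2\iint\Big|\int_{H_0}^{H_0+2}e^{\mathrm itD(H)}dH\Big|\,d\nu(\tau)\,d\nu(\tau'),\qquad D(H)=Y_H(\tau')-Y_H(\tau). \tag{19}$$

Let $\tau\le\tau'$. The pairs contributing to $D$ lie in a sector. Comparison with its area shows that, for $h\le H$, the number of them with $h_{ij}<h$ is $(\tau'-\tau)h^2/8\omega+O(H/\omega)$. Hence

$$\sum_{h_{ij}<H} h_{ij}=\frac{(\tau'-\tau)H^3}{12\omega}+O(H^2/\omega).$$

The function $D$ drops by $1$ whenever $H$ passes one of these $h_{ij}$. Between drops,

$$\frac{dD}{dH}=\frac{(\tau'-\tau)H}{6\omega}+\frac1{H^2}\sum_{h_{ij}<H} h_{ij}=\frac\ell2+O(1/\omega).$$

Here $\ell=(\tau'-\tau)H_0/2\omega+O(1)$ is the number of $j\equiv e_2\pmod 2$ with $\tau H_0<\omega j\le\tau'H_0$.

Summing over these $j$, we have

$$\sum_jB_1\Big(\frac{H-e_1-\omega j}2\Big)=S_\ell\Big(\frac H2+\text{const}\Big). \tag{20}$$

This function has slope $\ell/2$. It has the same unit drops as $D$, except for $O(1/\omega)$ pairs with $\omega j$ within $2$ of $\tau H_0$ or $\tau'H_0$. So $D$ differs from (20) by a function of total variation $O(1/\rho)$ on the block.

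Cutting the block into $M=\lceil H_*^{1/4}\rceil$ equal parts bounds the inner integral of (19) by $2\Lambda_\ell(M)+O(1/\rho M)$. Each value of $\ell$ has $\nu\times\nu$ measure $O(\omega/H_*)$, and $\ell<\ell_*=\lceil6H_*/\omega\rceil$.

Lemma 2 now bounds (18) by

$$C\int_0^1e^{-cg(\omega)}d\omega+O(Q^{-c}), \tag{21}$$

where $g(\omega)$ counts the indices in the expansion of $\omega$ with $q_j\ge M$, $q_{j+1}\le H_*$, and $a_{j+1}\ge C_0/|t|$.

*Step 4: the average over $\omega$.* Let $j_0$ be the first index with $q_{j_0}\ge M$, and let $N=\lfloor c_2L\rfloor$. Then $q_{j_0+N}\le M(a_{j_0}+1)\Pi$, where $\Pi=\prod_{j=j_0+1}^{j_0+N}(a_j+1)$.

By (F2), $\mathbf E\,\Pi^{1/2}\le C^N$. Since $j_0=O(L)$, a union bound controls $a_{j_0}$. For small $c_2$, both $a_{j_0}+1$ and $\Pi$ are thus at most $H_*^{1/4}$ outside a set of measure $O(Q^{-c})$. Then $q_{j_0+N}\le H_*$.

Again by (F2), the number of $j\in[j_0,j_0+N)$ with $a_{j+1}\ge C_0/|t|$ stochastically dominates a binomial variable with parameters $N$ and $|t|/2C_0$. Hence (21) is at most $Ce^{-c|t|L}+O(Q^{-c})$. ∎

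### 4.3. Proof of Theorem 1

By Section 3.2 we need only consider $0<x<1$.

First let $|\lambda|>L^7$. A zero of $W$ with $x>L^{-2}$ has $|Z|>L^5$. Unless its piece is one of the two end pieces, $|Z|>L^4$ on a part of that piece of length $Q^{-2}$. By Lemma 1 there are $O(Q^2/L^2)$ such zeros, and the same bound holds for $x\le L^{-2}$. This agrees with (4), since $|u|\to\infty$.

Now let $|\lambda|\le L^7$. Choose an even Schwartz function $\psi\ge0$ of integral $1$, positive on $[-1,1]$, whose Fourier transform $\hat\psi$ is supported in $[-1,1]$. Fix $0<\varepsilon<1$ and put $\psi_\varepsilon(z)=\psi(z/\varepsilon)/\varepsilon$.

Apply Fourier inversion to translates of $\psi_\varepsilon$. Use (15) with $t_0=1$ for $|t|\le1$, and with $t_0=1/\varepsilon$ for the remaining $t$. Uniformly in $z$, this gives

$$\#\{(r,\pm):|W(r\pm)-z|\le\varepsilon\}\le(C\varepsilon+o(1))\,Q^2/L, \tag{22}$$

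with $C$ independent of $\varepsilon$.

Let $\mathcal N(z)$ count the solutions of $W(x)=z$ in the interior of $I$, off the jumps. As $z$ varies, $\mathcal N$ changes only at the values $W(r\pm)$ and at the values of $W$ at the ends of $I$. By (22),

$$|\mathcal N(z)-\mathcal N(0)|\le2+(C\varepsilon+o(1))(1+|z|/\varepsilon)\,Q^2/L.$$

Integrate this against $\psi_\varepsilon$. Since $W$ has slope $2bV$ on every piece,

$$\Big|\mathcal N(0)-2bV\int_I\psi_\varepsilon(W(x))\,dx\Big|\le(C\varepsilon+o(1))\,Q^2/L. \tag{23}$$

With $\varphi(\tau)=\int_Ie^{\mathrm i\tau W/L}dx$, we have

$$L\int_I\psi_\varepsilon(W)\,dx=\frac1{2\pi}\int\hat\psi(\varepsilon\tau/L)\,\varphi(\tau)\,d\tau. \tag{24}$$

By (15), the integrand is bounded by $Ce^{-c|\tau|}$ plus a term whose integral is $o(1)$.

Pass to a subsequence along which $u\to u_\infty\in[-\infty,\infty]$. If $u_\infty$ is finite, Lemma 1 gives $\varphi(\tau)\to e^{-\gamma|\tau|}\int_Ie^{\mathrm i\tau\gamma u_\infty x}dx$. Then (24) tends to

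$$\frac1{\pi\gamma}\int_I\frac{dx}{1+u_\infty^2x^2}.$$

If $u_\infty$ is infinite, then $|W|/L\to\infty$ in measure. Hence $\int e^{-\eta\tau^2}\varphi(\tau)d\tau\to0$ for every $\eta>0$. Letting $\eta\to0$ and using the same domination shows that (24) tends to $0$.

Finally, $2b\to1$ and $V/\pi\gamma\sim(\sqrt3/4)Q^2$. Letting $\varepsilon\to0$ in (23) proves the count for $x\in I$, and hence for $m=2bx\in I$. The sequence of gains was arbitrary, so (4) is uniform in $b$. ∎

## 5. THE Q-ISING NETWORK AT NONZERO LOADING

### 5.1. Small Loading and Temperature

*Proof of Theorem 2.* Assume $\delta<1$. Among the states of Theorem 1 with $x<1$, discard those for which $\|kx+n\|<Q^{-1-\delta/4}$ for some level $k>0$.

For $k\le Q^{1-\delta/8}$, this condition defines $O(Q^{2-\delta/4})$ intervals of total length $O(Q^{-\delta/4})$. They meet $O(Q^{2-\delta/4})$ pieces. For larger $k$, the state lies within $Q^{-2-\delta/8}$ of an end of its piece, where $W$ is then $o(1)$. By (22), only $o(Q^2/L)$ states are discarded in total.

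For a remaining state $(m^*,a^*)$, every field $\xi m^*$ is at distance at least $d=Q^{-2-\delta/4}$ from the thresholds of the gain function. Also $m^*>d$ and $a^*\ge Q^{-3}$, because the top level has nonzero output. The boxes

$$|m-m^*|\le d/4,\qquad |a-a^*|\le a^*/2$$

are pairwise disjoint.

For $|h-\xi m^*|\le d/2$, the energy gap between the best neuron state and every other one is at least $d/2Q$. Since $d/QT\ge Q^{3\delta/4}$, the functions $\langle\sigma\rangle_h$ and $\langle\sigma^2\rangle_h$ are within $O(e^{-Q^c})$ of their zero-temperature values there, in the $C^1$ norm.

Leaving this range requires $|z|\ge d/(4\sqrt{\alpha a})\ge cQ^{\delta/4}$. Both functions are bounded by $1$ and have total variation at most $2$, being monotone in $h$ and in $|h|$, respectively. So the Gaussian tail contributes $O(e^{-Q^c})$ to (3) and to its first derivatives.

On each box, the map (3) is therefore within $O(e^{-Q^c})$ of the constant $(m^*,a^*)$ in $C^1$. It maps the box into itself and is a contraction, so the box contains a retrieval state. ∎

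### 5.2. Fixed Loading

*Proof of Theorem 3.* With $v=k_*^2\alpha a$ and a uniformly distributed level $k$, Eq. (3) reads

$$m'=V^{-1}\mathbf E\big(k\,[km+\sqrt v\,z]\big),\qquad v'=\alpha\,\mathbf E\big([km+\sqrt v\,z]^2\big).$$

Fix $0<\mu_0<\mu_1<\sqrt{3(1-\alpha)/\pi\alpha}$, and consider the region

$$\mu_0\le m\sqrt Q\le\mu_1,\qquad\Big|v-\frac{\alpha}{1-\alpha}\Big(Vm^2+\frac1{12}\Big)\Big|\le1. \tag{25}$$

There $cQ\le v\le(1-c)Q/4\pi$.

Replace $[y]$ by $y-B_1(y+n)$ on the whole line. This changes both expectations and their first derivatives by

$$O\big(Q^Ce^{-n^2(1-m)^2/2v}\big)=O\big(e^{-2\pi^2v-cQ}\big).$$

The Gaussian average multiplies the $l$th Fourier mode of a periodic function by $e^{-2\pi^2l^2v}$. Also $\mathbf E\cos2\pi km=\sin(\pi Qm)/(Q\sin\pi m)$. We obtain

$$v'=\alpha\Big(Vm^2+v+\frac1{12}\Big)+O(e^{-cQ}), \tag{26}$$

$$m'-m=\frac{(-1)^{Q+1}e^{-2\pi^2v}}{2\pi V\sin\pi m}\Big(\cos\pi Qm-\frac{\sin\pi Qm}{Q\tan\pi m}+O(e^{-cQ})\Big). \tag{27}$$

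Both error bounds hold in $C^1$.

By (26), the equation $v'=v$ defines a curve $v(m)$ in (25), with slope $O(Q^{3/2})$. The second term in the bracket of (27) is $O(Q^{-1/2})$, and its derivative is $O(Q^{1/2})$. Along the curve, the bracket therefore has one simple zero near each zero of $\cos\pi Qm$. This gives $(\mu_1-\mu_0)\sqrt Q+O(1)$ fixed points.

At these points $\partial m'/\partial m=1+\zeta$, where $\zeta$ is nonzero, exponentially small, and of alternating sign. Moreover

$$\frac{\partial v'}{\partial v}=\alpha+o(1),\qquad\frac{\partial m'}{\partial v}\,\frac{\partial v'}{\partial m}=o(|\zeta|).$$

The eigenvalues are thus $\alpha+o(1)$ and $1+\zeta(1+o(1))$, so every second fixed point is stable. By (25), $m^2A/a=\alpha Vm^2/v\to1-\alpha$. Letting $\mu_0$ and $\mu_1$ approach the ends of their range gives (5). ∎

## 6. DISCUSSION OF THE RESULTS

All cues that lead a Potts network to a retrieval state of a given pattern end at the same overlap. The Q-Ising network at $b=1/2$ and $\alpha=T=0$ behaves differently. Its retrieval overlaps become uniformly distributed on $[0,1]$, and the map (6) is monotone. An initial overlap $m_0\in(0,1)$ therefore ends within $o(1)$ of $m_0$: the network keeps the contrast of the cue. The number of contrasts it can hold exceeds the number of gray levels of one neuron by a factor of order $Q/\ln Q$.

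The effect is invisible at $Q=3$, where these parameters give only $m=1$. At $Q=5$, Eq. (6) already gives $m=2/5$, $3/5$, and $1$. Formula (4) should not be used for such small $Q$. There are asymptotically $Q^2/\pi^2$ pieces, and the leading term of (4) at $u=0$ exceeds this number until $Q$ is about $70$.

The graded-response limit also misses these states. For $Q=\infty$, $b=1/2$, and $T=0$, the gain function is the identity clipped at $\pm1$. At $\alpha=0$ it has a line of neutral fixed points. At $\alpha>0$ it has no fixed point with $m>0$, because clipping gives $m'<m$. By Theorem 3, large finite $Q$ still gives many retrieval states at every fixed $0<\alpha<1$, although the states constructed there attract exponentially slowly in $Q$.

Theorems 2 and 3 are lower bounds only, and we have not proved matching upper bounds. Throughout, stability refers to the evolution equations for one condensed pattern.
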